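# The Optimal Order of Translation-Invariant Integration Kernels for Long-Only Mean–CVaR Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone integration schemes for multi-period mean–conditional value-at-risk (mean–CVaR) optimization replace the law of the one-step returns by a discrete kernel, which is reused at every state and threshold. We determine how accurate such a kernel with $N$ nodes can be. Fix a number $d\ge2$ of assets held without short positions, and suppose that the log-returns have an exponentially decaying characteristic function (CF) and suitable exponential moments. The optimal uniform error in the one-step value function then has exact order
$$N^{-2}(\log N)^{3(d-1)/2}.$$
The lower bound allows arbitrary nodes and signed weights. It holds on any open set of holdings, provided that a shortfall is possible at some admissible threshold. The upper bound is attained by an explicit kernel with nonnegative weights, so monotonicity costs only a constant factor. When the other steps of the Bellman recursion are exact, the upper bound also holds for the optimal value and the policy loss of the multi-period problem. In comparison, a tensor grid cannot beat $N^{-2/d}$ uniformly over long-only holdings.

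## 1 Introduction

The pre-commitment mean–CVaR problem is usually solved by introducing the CVaR threshold as a parameter and running a Bellman recursion for each of its values [8, 17, 20]. Every step integrates a value function against the law of the returns. The integrand is not smooth: at the last step it has a kink whose position depends on both the holdings and the threshold.

Dang and Zhou [5] give a monotone scheme for two assets whose log-returns are specified by a CF with Fourier-tail decay. Following [7], they fit a nonnegative Gaussian mixture to the CF. They then sample it on a tensor grid of width $h$ and use the resulting weights as a discrete convolution kernel. Their consistency error is $O(h)$, of which quadrature contributes $O(h^2)$ for smooth test functions. With $N\asymp h^{-2}$ nodes, these orders are $N^{-1/2}$ and $N^{-1}$. They also note that the construction extends to more assets. We ask how far the integration step can be improved if the kernel stays translation-invariant but its nodes and weights are free.

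Uniform integration of such kinked functions is closely related to the approximation of zonoids by zonotopes. When holdings of both signs are allowed, the optimal worst-case order is $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [3], and the matching upper bounds to Matoušek [16] and Siegel [21]. In scenario generation, errors that are uniform over decisions are studied in [10], and randomized lattice rules can reach order $N^{-1+\delta}$ for two-stage programs [14]. Preintegration methods [1, 9] remove the kink by first integrating in a direction along which the payoff is monotone. That first integration is adapted to the payoff, so it does not give one kernel for all states. To our knowledge, the optimal order for a single kernel with long-only holdings and a smooth law has not been determined.

Our main contribution is this order. Under Assumption 2.1, which covers the Kou model used in [5], it is
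$$\varepsilon_N:=N^{-2}(\log N)^{3(d-1)/2} \tag{1.1}$$
for signed and for nonnegative weights alike (Theorem 6.6). Thus the power of $N$ does not depend on the number of assets. For two assets, the grid of [5] is limited to $N^{-1}$ (Proposition 6.5), while the best kernel achieves $N^{-2}(\log N)^{3/2}$.

The upper bound uses the absence of short positions. All kinks cross the direction $(1,\dots,1)$, so in each bounded region the nodes can lie on only about $(\log N)^{d-1}$ parallel lines. We shift the nodes on each line by a quadratic phase. Gauss sums then give square-root cancellation between the lines, simultaneously for every portfolio and threshold.

The lower bound shows that neither the number of lines nor the cancellation can be improved by any other arrangement. Long-only payoffs detect a cone of frequencies well and all other frequencies exponentially weakly, as in limited-angle tomography [6]. At polynomial accuracy, a kernel must therefore also reproduce the CF on a ball of radius about $\log N$. This produces the logarithmic factor.

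Several ingredients are borrowed. Smoothing by integration across the kink is the idea of [1, 9], and the cutoffs are Ehrenpreis's [11, Sec. 1.3]. The Gamma-function transform of the payoff appears in Hurd and Zhou [12]. Averaging Fourier estimates over rotations comes from discrepancy theory [2, 18]. Our rank argument is a variant of those in [13, 15].

All results concern the integration step. They are asymptotic in $N$ for fixed $d$, and Section 7 describes their limits.

## 2 Modelling

**Returns.** Let $Y\in\mathbb R^d$, $d\ge2$, be the one-step log-return, with density $g$ and CF $G(\eta)=\mathbb E\,e^{i\eta\cdot Y}$. The gross return is $R=(e^{Y_1},\dots,e^{Y_d})$, and $\mu$ is its law on $(0,\infty)^d$. Returns in different periods are independent and identically distributed.

**Notation.** We write $x_+=\max(x,0)$ and $\sigma(F)=\int F\,d\sigma$. The Euclidean norm is $|\cdot|$, except that $|j|$ is the maximum norm of a box index $j\in\mathbb Z^d$ and $|\beta|$ is the order of a multi-index. Positive constants $c,C$ may change from line to line. They depend on $d$, $\mu$ and the fixed problem data, but never on $N$ or the kernel.

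**Assumption 2.1 (Modelling assumptions).**

- **(H1)** (Fourier tail.) For some $\vartheta\in(0,2]$, $|G(\eta)|\le Ce^{-c|\eta|^\vartheta}$ on $\mathbb R^d$.
- **(H2)** (Moments.) $\mathbb E\,e^{Y_i}<\infty$ for each $i$, and $\mathbb E\,e^{\delta|Y|}<\infty$ for some $\delta>0$.
- **(H3)** Either $\vartheta\ge1$, or $g(y)\ge c\exp(-C|y|^p)$ on $\mathbb R^d$ for some $p>0$.

**Remark 2.1 (Examples and scope).** Condition (H1) is (A4) of [5], and it makes $g$ smooth. Condition (H2) follows from (A5) of [5] together with an exponential moment for the left tails. Provided that the mean returns are finite, the assumption holds for Merton and Kou models with a nondegenerate Gaussian part, for normal inverse Gaussian laws with exponential tails, and for finite mixtures of nondegenerate Gaussians. Condition (H3) affects only the power of the logarithm in the upper bound.

## 3 Mean–CVaR optimization

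### 3.1 Formulation

At decision time $m=0,\dots,M-1$, wealth $W\ge0$ receives a contribution $q_m\ge0$. It is then divided according to $u\in\mathcal U=\{u\ge0:|u|_1=1\}$. The holdings are $a=(W+q_m)u$, and the next wealth is $a\cdot R$. We omit the positive floor that [5] imposes in order to take logarithms of the holdings.

Fix a level $\alpha\in(0,1)$, a weight $\gamma>0$ and an initial wealth $W_0\ge0$. For a threshold $w\ge0$, put
$$\Phi(W,w)=W+\gamma\Big(w-\frac1\alpha(w-W)_+\Big).$$
The recursion is
$$v_M^\mu=\Phi,\qquad v_m^\mu(W,w)=\max_{u\in\mathcal U}\int v^\mu_{m+1}\big((W+q_m)\,u\cdot r,\,w\big)\,d\mu(r). \tag{3.1}$$
By the threshold representation of CVaR [17, 20], the number $\mathcal V^\mu=\sup_{w\ge0}v_0^\mu(W_0,w)$ is the optimal value of $\mathbb E[W_T]+\gamma\,\mathrm{CVaR}_\alpha(W_T)$, where $W_T$ is terminal wealth.

### 3.2 Kernels and problem statement

**Definition 3.1.** An *$N$-node kernel* is a real linear combination $\nu$ of at most $N$ point masses in $(0,\infty)^d$. It is *monotone* if it is a probability measure. In that case $v_m^\nu$ and $\mathcal V^\nu$ are defined by replacing $\mu$ with $\nu$ in (3.1).

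In log coordinates, integration against $\nu$ is a discrete convolution. Apart from domain truncation and the normalization of its weights, the interior update of [5] at grid points uses a monotone kernel whose nodes form a tensor grid.

We use two measures of error. The global error is
$$\mathfrak e(\nu)=\sup_{\substack{a\ge0,\ w\in\mathbb R\\(a,w)\ne0}}\frac{\big|(\nu-\mu)\big((a\cdot r-w)_+\big)\big|}{|a|_1+|w|}.$$
It controls the errors in total mass (take $a=0$, $w=-1$) and in the means (take $w=0$).

For the local error, fix a bounded open set $O\subset(0,\infty)^d$ of holdings and a number $w_{\max}>0$. We require that a shortfall be possible:
$$\mathbb P(a_0\cdot R<w_{\max})>0\quad\text{for some }a_0\in O. \tag{3.2}$$
Define
$$\mathfrak E(\nu)=\sup_{a\in O,\ 0\le w\le w_{\max}}\big|(\nu-\mu)\big(\Phi(a\cdot r,w)\big)\big|.$$
This is the uniform error on $O\times[0,w_{\max}]$ in the value function just after the last intervention, denoted $V(x,w,t_{M-1}^+)$ in [5]. Since $\Phi(W,w)$ is a fixed linear combination of $W$, $w$ and $(W-w)_+$,
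$$\mathfrak E(\nu)\le C\,\mathfrak e(\nu). \tag{3.3}$$
We bound the larger error from above and the smaller one from below.

## 4 Numerical methods

Assume (H1) and (H2), and put $k=d-1$. For a large integer $n$, set
$$J=\Big\lceil\frac3\delta\log n\Big\rceil,\qquad \ell=J+\lceil4\log n\rceil,\qquad \Lambda_*=\begin{cases}\ell&\text{if (H3) holds},\\ \ell^{1/\vartheta}&\text{otherwise.}\end{cases}$$

### 4.1 Localization

For $j\in\mathbb Z^d$, we use the following coordinates on the box $y\in j+[-1,1]^d$:
$$\rho_i=e^{y_i-j_i},\qquad t=\rho_d,\qquad z_i=\rho_i-\rho_d\quad(1\le i\le k). \tag{4.1}$$
They are linear in the gross returns, and they map the box into $[-3,3]^d$.

**Lemma 4.1 (Decomposition of the law).** *There is $c_1>0$ such that, for all large $n$, the law $\mu$ is the sum of a nonnegative measure $\mu_\infty$ of mass at most $Cn^{-3}$ and finitely many nonnegative pieces. There are at most two pieces for each $j$ with $|j|\le J$, and no others.*

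*A piece with index $j$ is supported in the corresponding box. Its density $f(z,t)$ is smooth and, for some $A>0$ and $\Lambda\in[\ell,\ell^C]$, satisfies*
$$|\partial^\beta f|\le A\quad(|\beta|\le d+1),\qquad |\partial^\beta f|\le C\Lambda^{|\beta|}\quad(|\beta|\le\ell), \tag{4.2}$$
$$A\,(\Lambda/\Lambda_*)^{3k/2}\le Ce^{-c_1|j|}. \tag{4.3}$$

The proof is in Appendix A. When $\vartheta\ge1$, the pieces are simply $g$ multiplied by the members of an explicit partition of unity.

### 4.2 The kernel

Consider a piece with density $f$ and parameters $j,A,\Lambda$. Let $K_1<\dots<K_k$ be the first $k$ primes exceeding $\Lambda$, and let $Q=K_1\cdots K_k$. Bertrand's postulate gives $Q\asymp\Lambda^k$. With $\kappa=\min(c_1/4,\delta/12)$, put
$$n_f=\big\lceil n\,(\Lambda_*/\Lambda)^k e^{-\kappa|j|}\big\rceil .$$
For large $n$ we have $n_f\ge n^{1/2}\ge\max(\Lambda,Q^{1/2})$. For $p\in\mathbb Z^k$ and $m\in\mathbb Z$, define
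$$z_p=\Big(\frac{p_1}{K_1},\dots,\frac{p_k}{K_k}\Big),\qquad \phi_p=\sum_{i=1}^k\frac{p_i^2}{K_i},\qquad t_{p,m}=\frac{m+\phi_p}{n_f}. \tag{4.4}$$
We give the point $(z_p,t_{p,m})$ the weight $f(z_p,t_{p,m})/(n_fQ)$. These weights are nonnegative, and at most $Cn_fQ$ of them are nonzero.

If $\mu_\infty\ne0$, we replace it by one atom of the same mass at its barycenter, which is finite by (H2). Let $\nu_0$ be the sum of all these atoms, expressed in gross-return coordinates. Our kernel is $\nu_0/\nu_0(1)$. Its number of nodes is at most
$$1+C\sum_j n\Lambda_*^ke^{-\kappa|j|}\le Cn\Lambda_*^k. \tag{4.5}$$

## 5 Convergence analysis

### 5.1 One-step error

For a piece with density $f$, write
$$\mathcal R(F)=\frac1{n_fQ}\sum_{p,m}(fF)(z_p,t_{p,m})-\int fF\,dz\,dt .$$

**Lemma 5.1 (Cancellation between lines).** *For all large $n$, all $b\in[0,1]^k$ and all $|\tau|\le3$,*
$$|\mathcal R(1)|+|\mathcal R(t+b\cdot z)|\le Ce^{-\ell}, \tag{5.1}$$
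$$\big|\mathcal R\big((t+b\cdot z-\tau)_+\big)\big|\le C\big(A\,n_f^{-2}Q^{-1/2}+e^{-\ell}\big). \tag{5.2}$$

The proof is in Appendix B.

**Theorem 5.2 (Upper bound).** *Under Assumption 2.1, for every $N\ge2$ there is a monotone $N$-node kernel with $\mathfrak e(\nu)\le C\varepsilon_N$. If only (H1) and (H2) hold, with $\vartheta<1$, there is one with $\mathfrak e(\nu)\le CN^{-2}(\log N)^{3(d-1)/(2\vartheta)}$.*

*Proof.* Put $\epsilon=n^{-2}\Lambda_*^{-k/2}$, so that $n^{-3}\le\epsilon$ for large $n$. By (4.3) and the choice of $n_f$, each piece satisfies
$$A\,n_f^{-2}Q^{-1/2}\le C\epsilon\,A(\Lambda/\Lambda_*)^{3k/2}e^{2\kappa|j|}\le C\epsilon\,e^{-c_1|j|/2}. \tag{5.3}$$

Fix $a\ge0$ and $w\in\mathbb R$, and consider a piece with index $j$. If $a=0$, the integrand is constant and (5.1) applies. Otherwise put
$$\lambda=\sum_{i=1}^d a_ie^{j_i}\le e^J|a|_1,\qquad b_i=a_ie^{j_i}/\lambda\quad(1\le i\le k).$$
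Then $a\cdot r=\lambda(t+b\cdot z)$. Because $a\ge0$, we have $b\in[0,1]^k$, and $t+b\cdot z$ is a convex combination of the $\rho_i$. It therefore lies in $[e^{-1},e]$ on the box. There are two cases.

- If $w/\lambda\notin[e^{-1},e]$, then $(a\cdot r-w)_+$ is affine on the box. By (5.1), the error is at most $Ce^{J-\ell}(|a|_1+|w|)$.
- If $w/\lambda\in[e^{-1},e]$, then $\lambda\le ew$. By (5.2) and (5.3), the error is at most $Cw(\epsilon e^{-c_1|j|/2}+e^{-\ell})$.

There are at most $CJ^d$ pieces, and $J^de^{J-\ell}\le n^{-3}$ for large $n$. Together the pieces contribute at most $C\epsilon(|a|_1+|w|)$.

For $\mu_\infty$, write $(a\cdot r-w)_+=(a\cdot r-w)+(w-a\cdot r)_+$. The barycenter integrates the first term exactly. The second takes values in $[0,|w|]$, so its error is at most $Cn^{-3}|w|$.

Hence $\mathfrak e(\nu_0)\le C\epsilon$, and in particular $|\nu_0(1)-1|\le C\epsilon$. Since $\mu((a\cdot r-w)_+)\le C(|a|_1+|w|)$, normalization preserves this bound.

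Finally, $\Lambda_*\asymp(\log n)^s$, where $s=1$ under (H3) and $s=1/\vartheta$ otherwise. Choose the largest $n$ for which (4.5) is at most $N$. Then $n\asymp N(\log N)^{-sk}$ and $\epsilon\asymp N^{-2}(\log N)^{3sk/2}$. Bounded values of $N$ are covered by a single atom and a larger constant. ∎

### 5.2 Multi-period error

**Theorem 5.3 (Values and policies).** *Suppose that $\mu$ has finite means, and let $\nu$ be a monotone kernel with $\mathfrak e(\nu)\le1$.*

*(i) For all $m$ and all $W,w\ge0$,*
$$|v_m^\nu(W,w)-v_m^\mu(W,w)|\le C\,\mathfrak e(\nu)\,(1+W+w).$$

*(ii) We have $|\mathcal V^\nu-\mathcal V^\mu|\le C\mathfrak e(\nu)$. If the policy obtained from the $\nu$-recursion at an optimal threshold is used under the true law $\mu$, its mean–CVaR objective is at least $\mathcal V^\mu-C\mathfrak e(\nu)$.*

The proof is in Appendix C. With Theorem 5.2, it shows that one kernel, reused in every period, gives value error and policy loss $O(\varepsilon_N)$ for fixed $M$.

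## 6 Lower bounds

### 6.1 Two Fourier estimates

On $\mathbb R^d$, define
$$P(y)=\Big(1-\sum_ie^{y_i}\Big)_+,\qquad T_\eta(y)=e^{-|y|^2/2-i\eta\cdot y}.$$
Thus $\sigma(T_\eta)$ is a windowed Fourier transform of $\sigma$. Let $\mathcal C$ be the double cone of vectors $\xi$ whose coordinates have a common sign and satisfy $|\xi_i|\ge|\xi|/(4\sqrt d)$ for all $i$.

The first lemma shows that a small payoff error forces a small error in the windowed transform.

**Lemma 6.1 (Inversion).** *Let $\sigma$ be a finite signed measure on $\mathbb R^d$ such that*
$$\Big|\int P(x+y)\,d\sigma(y)\Big|\le\epsilon\Big(1+\sum_ie^{x_i}\Big)\qquad\text{for all }x\in\mathbb R^d. \tag{6.1}$$
*There is a function $H\ge0$ with $\int H\le C\epsilon^2$ such that, for all $\eta\in\mathbb R^d$,*
$$|\sigma(T_\eta)|^2\le C\int e^{-|\xi-\eta|^2/2}\,\mathfrak m(\xi)^2H(\xi)\,d\xi,\qquad \mathfrak m(\xi)=\begin{cases}(1+|\xi|)^{(d+3)/2},&\xi\in\mathcal C,\\ e^{C|\xi|},&\xi\notin\mathcal C.\end{cases}$$
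*The constants depend only on $d$, and in particular not on the total variation of $\sigma$.*

The proof is in Appendix D. The second lemma shows that a measure with few atoms has a large error on every sufficiently large box of frequencies.

**Lemma 6.2 (Rank obstruction).** *Let $\tilde\mu$ be a finite positive measure on $\mathbb R^d$ that dominates a positive multiple of Lebesgue measure on some ball. There are $\omega,c>0$ with the following property. Let $\tilde\nu$ be a real combination of at most $N$ point masses, let $U$ be an orthogonal matrix, and let $L,K$ be positive integers with $LK^{d-1}\ge2N$. Then*
$$\sum_{\eta\in\Xi}|(\tilde\nu-\tilde\mu)(T_\eta)|^2\ge c,\qquad \Xi=\{\omega Up:\ p\in\mathbb Z^d,\ |p_1|<L,\ |p_i|<K\ (i\ge2)\}.$$

*Proof.* Choose $s>0$ so that the ball contains every cube of side $s$ with the same center, and put $\omega=2\pi/s$. Consider the $n_0=LK^{d-1}$ frequencies $\eta_p=\omega Up$ with $0\le p_1<L$ and $0\le p_i<K$ for $i\ge2$. For a measure $\sigma$, let $B(\sigma)$ be the matrix with entries $\sigma(T_{\eta_p-\eta_{p'}})$. For $x\in\mathbb C^{n_0}$,
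$$x^*B(\sigma)x=\int e^{-|y|^2/2}\Big|\sum_px_pe^{i\eta_p\cdot y}\Big|^2d\sigma(y).$$
The exponentials are orthogonal on the cube of side $s$ aligned with $U$. Hence $x^*B(\tilde\mu)x\ge c|x|^2$, with $c$ independent of $U,L,K$.

Each atom contributes a matrix of rank one, so the null space of $B(\tilde\nu)$ has dimension at least $n_0-N\ge n_0/2$. Testing on an orthonormal basis of this null space gives
$$\|B(\tilde\nu-\tilde\mu)\|_F^2\ge c^2n_0/2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Every difference $\eta_p-\eta_{p'}$ lies in $\Xi$ and occurs at most $n_0$ times. Dividing by $n_0$ proves the claim. ∎

### 6.2 Averaging over directions

**Proposition 6.3.** *Let $\tilde\mu$ and $\tilde\nu$ be as in Lemma 6.2. If $\sigma=\tilde\nu-\tilde\mu$ satisfies (6.1), then $\epsilon\ge c\,\varepsilon_N$ for all $N\ge N_0$, where $c$ and $N_0$ depend only on $\tilde\mu$.*

*Proof.* We choose $K\asymp\log N$ below, and put $L=\lceil2N/K^{d-1}\rceil$. Let $\Theta$ be the set of unit vectors whose coordinates are all at least $1/(2\sqrt d)$. It has positive surface measure.

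For $\theta\in\Theta$, apply Lemma 6.2 with a matrix $U$ whose first column is $\theta$. Let $D(\xi,\theta)$ be the distance from $\xi$ to the segment $\{s\theta:|s|\le\omega L\}$. The set $\Xi$ lies within distance $C_0K$ of this segment, where $C_0=\omega\sqrt d$. Since $\Xi$ is contained in a rotated copy of $\omega\mathbb Z^d$,
$$\sum_{\eta\in\Xi}e^{-|\xi-\eta|^2/2}\le C\exp\Big(-\tfrac14\big(D(\xi,\theta)-C_0K\big)_+^2\Big).$$
Let $Z(\xi)\le1$ be the average of the exponential on the right over $\theta\in\Theta$. Combining Lemmas 6.1 and 6.2 and averaging gives
$$c\le\int\mathfrak m(\xi)^2Z(\xi)H(\xi)\,d\xi\le C\epsilon^2\sup_\xi\mathfrak m(\xi)^2Z(\xi). \tag{6.2}$$

We claim that the supremum is at most $CL^4K^{d-1}$. There is $c_2>0$, depending only on $d$, such that $D(\xi,\theta)\ge c_2|\xi|$ for all $\theta\in\Theta$ whenever $\xi\notin\mathcal C$ or $|\xi|>2\omega L$. In the first case this holds because $\pm\Theta$ is a compact subset of the interior of $\mathcal C$; in the second it follows from the triangle inequality. Put $C_1=2C_0/c_2$ and distinguish three regions.

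*(a) $|\xi|\le C_1K$.* Here $\mathfrak m^2Z\le Ce^{C_2K}$, with $C_2$ independent of $K$ and $N$. We now fix
$$K=\lfloor(\log N)/C_2\rfloor .$$
Then $\mathfrak m^2Z\le CN\le CL^4$ for large $N$.

*(b) $|\xi|>C_1K$, and either $\xi\notin\mathcal C$ or $|\xi|>2\omega L$.* Here $D-C_0K\ge c_2|\xi|/2$. Therefore
$$\mathfrak m^2Z\le C\exp\big(C|\xi|-c_2^2|\xi|^2/16\big)\le C.$$

*(c) $\xi\in\mathcal C$ and $C_1K<|\xi|\le2\omega L$.* The distance $D(\xi,\theta)$ is at least the distance from $\xi$ to the line $\mathbb R\theta$. So the proportion of $\theta\in\Theta$ with $D\le s$ is at most $C(s/|\xi|)^{d-1}$. It follows that
$$Z(\xi)\le C\sum_{i\ge0}e^{-i^2/4}\Big(\frac{C_0K+i+1}{|\xi|}\Big)^{d-1}\le C\Big(\frac K{|\xi|}\Big)^{d-1}.$$
Hence $\mathfrak m^2Z\le C|\xi|^4K^{d-1}\le CL^4K^{d-1}$.

This proves the claim. Now (6.2) and $L\asymp N/K^{d-1}$ give
$$\epsilon\ge cL^{-2}K^{-(d-1)/2}\ge cN^{-2}K^{3(d-1)/2}.\qquad∎$$

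### 6.3 The optimal order

**Theorem 6.4 (Lower bound).** *Suppose that $g$ is continuous, $\mu$ has finite means, and (3.2) holds. For every $N\ge2$, every $N$-node kernel satisfies $\mathfrak E(\nu)\ge c\,\varepsilon_N$.*

*Proof.* Let $\epsilon>\mathfrak E(\nu)$ and $\sigma=\nu-\mu$. We reduce to Proposition 6.3 in two steps.

*Isolating the shortfall.* Taking $w=0$ gives $|\sigma(a\cdot r)|\le\epsilon$ for $a\in O$. Hence, for $a\in O$ and $0\le w\le w_{\max}$,
$$\big|\sigma\big((w-a\cdot r)_+\big)-\alpha w\,\sigma(1)\big|\le2\alpha\epsilon/\gamma .$$
Add to $\nu$ an atom of weight $-\alpha\sigma(1)$ at a point of $(0,\infty)^d$ sufficiently close to the origin. This gives an $(N+1)$-node kernel $\nu'$ such that
$$\big|(\nu'-\mu)\big((w-a\cdot r)_+\big)\big|\le C\epsilon\qquad(a\in O,\ 0\le w\le w_{\max}). \tag{6.3}$$

*A projective change of variables.* Take $a_0$ from (3.2). Choose linearly independent vectors $a_1,\dots,a_d$ in a ball around $a_0$ that is contained in $O$. Put $S(r)=w_{\max}-a_0\cdot r$. On the set $\mathcal D=\{r\in(0,\infty)^d:S(r)>0\}$, define
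$$y_i(r)=\log\frac{a_i\cdot r}{S(r)}\qquad(1\le i\le d).$$
Given $x\in\mathbb R^d$, let $\lambda_0=(1+\sum_ie^{x_i})^{-1}$ and $\lambda_i=\lambda_0e^{x_i}$. Then $a=\sum_{i=0}^d\lambda_ia_i$ lies in $O$, and $w=\lambda_0w_{\max}$ lies in $[0,w_{\max}]$. Moreover,
$$(w-a\cdot r)_+=\lambda_0\,\mathbf 1_{\mathcal D}(r)\,S(r)\,P\big(x+y(r)\big).$$

Let $\tilde\mu$ and $\tilde\nu$ be the images of $\mathbf 1_{\mathcal D}S\,\mu$ and $\mathbf 1_{\mathcal D}S\,\nu'$ under $y$. By (6.3), their difference satisfies (6.1) with $C\epsilon$ in place of $\epsilon$.

The map $r\mapsto(a_i\cdot r/S(r))_i$ has Jacobian $\det(a_1,\dots,a_d)\,w_{\max}S^{-d-1}\ne0$. By (3.2) and continuity, the density of $\mu$ is bounded below on some ball in $\mathcal D$. Thus $\tilde\mu$ meets the hypothesis of Lemma 6.2, and it does not depend on $\nu$.

Proposition 6.3 gives $\epsilon\ge c\,\varepsilon_{N+1}\ge c\,\varepsilon_N$ for large $N$. Smaller $N$ follow by decreasing $c$, since an $N$-node kernel is also an $N'$-node kernel for every $N'\ge N$. ∎

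For comparison, tensor grids face a stronger and more elementary restriction.

**Proposition 6.5 (Tensor grids).** *Suppose that $g$ is continuous and $\mu$ has finite means. If $\log r_1$ lies in one translate of $h\mathbb Z$ for all nodes $r$ of $\nu$, then $\mathfrak e(\nu)\ge ch^2$ for all small $h$. In particular, such a grid with $N\ge ch^{-d}$ nodes has $\mathfrak e(\nu)\ge cN^{-2/d}$.*

*Proof.* The density of $R_1$ is bounded below on a fixed interval. This interval contains a subinterval $(w-s,w+s)$, with $s\ge ch$, that contains the first coordinate of no node. The function
$$(r_1-w+s)_+-2(r_1-w)_++(r_1-w-s)_+$$
has $\nu$-integral zero and $\mu$-integral at least $cs^2$. The difference of these integrals is at most $C\mathfrak e(\nu)$. ∎

Theorems 5.2 and 6.4, together with (3.3), give the main result.

**Theorem 6.6 (Optimal order).** *Under Assumption 2.1 and condition (3.2), for all $N\ge2$,*
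$$c\,\varepsilon_N\le\inf_{\nu}\mathfrak E(\nu)\le\inf_{\nu\text{ monotone}}\mathfrak E(\nu)\le C\varepsilon_N,\qquad \varepsilon_N=\frac{(\log N)^{3(d-1)/2}}{N^2},$$
*where the infima range over $N$-node kernels. The same bounds hold with $\mathfrak e$ in place of $\mathfrak E$. Equivalently, the least number of nodes needed for a small error $\epsilon$ has order $\epsilon^{-1/2}(\log(1/\epsilon))^{3(d-1)/4}$.*

## 7 Generality and extensions

**Other rewards.** The proof of Theorem 5.3(i) uses only that $\Phi(\cdot,w)$ is concave, nondecreasing and uniformly Lipschitz, with $|\Phi(W,w)-W|\le C(1+w)$. The same kernel therefore serves all terminal rewards with these properties.

**Trained densities.** A Gaussian mixture $\widehat g$ fitted as in [5] satisfies Assumption 2.1, so Section 4 can be applied to it. The total error is at most the error of $\widehat g$ in the sense of $\mathfrak e$, plus $C\varepsilon_N$ with $C$ depending on $\widehat g$. Theorem 6.4 applies however the kernel is obtained, so more accurate training cannot improve the order.

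**Limits of the results.** The lower bound concerns the value function on an open set of holdings and an interval of thresholds. It does not concern the single number $\mathcal V^\mu$, nor rules whose nodes or weights are recomputed for each state. The upper bound counts integration nodes only: interpolation in wealth and discretization of controls and thresholds add their own errors. Our nodes do not form a uniform grid in log coordinates, so the fast Fourier transform implementation of [5] does not apply directly. We make no claim about running times or about the size of the constants.

## 8 Conclusion

Under Assumption 2.1, the best translation-invariant kernel for long-only mean–CVaR integration has error of exact order $N^{-2}(\log N)^{3(d-1)/2}$. An explicit monotone kernel attains this order, and negative weights cannot improve it. For two assets, it needs about the square root of the number of nodes required by a tensor grid, up to a logarithmic factor.

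One case remains open. If $\vartheta<1$ and the density fails the lower bound in (H3), our estimates agree in the power of $N$ but not in the power of $\log N$.

## Appendix A. Proof of Lemma 4.1

*Bounds on the density.* Fourier inversion and (H1) give
$$\|\partial^\beta g\|_\infty\le C\int|\eta|^{|\beta|}e^{-c|\eta|^\vartheta}d\eta\le C\big(C\ell^{1/\vartheta}\big)^{|\beta|}\qquad(|\beta|\le\ell). \tag{A.1}$$
In particular, each fixed derivative of $g$ is bounded.

On the cube of side $s\le1$ centered at $y$, the integral of $g$ is at most $Ce^{-\delta|y|}$ by (H2). The Taylor polynomial of $g$ of degree $d+1$ differs from $g$ by at most $Cs^{d+2}$ there. Equivalence of norms on polynomials of this degree gives, for $|\beta|\le d+1$,
$$|\partial^\beta g(y)|\le Cs^{-2d-1}\big(e^{-\delta|y|}+s^{2d+2}\big).$$
Put $c_0=\delta/(2d+2)$ and choose $s=e^{-c_0|y|}$. Then
$$|\partial^\beta g(y)|\le Ce^{-c_0|y|}\qquad(|\beta|\le d+1). \tag{A.2}$$
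We take $c_1=c_0/2$.

*Partition of unity.* Fix a smooth probability density $\varphi$ supported in $[-\frac14,\frac14]$. Let $\upsilon$ be the uniform density on $[-\frac1{8\ell},\frac1{8\ell}]$, and put
$$\chi=\mathbf 1_{[-1/2,1/2]}*\varphi*\upsilon^{*\ell},\qquad \chi_j(y)=\prod_i\chi(y_i-j_i).$$
The $\chi_j$ are nonnegative, sum to one, and are supported in $j+(-1,1)^d$. Placing the derivatives on $\varphi$, or on distinct factors $\upsilon$, gives respectively
$$|\partial^\beta\chi_j|\le C\quad(|\beta|\le d+1),\qquad |\partial^\beta\chi_j|\le(8\ell)^{|\beta|}\quad(|\beta|\le\ell).$$
Let $\mu_\infty$ have density $(1-\sum_{|j|\le J}\chi_j)\,g$ in the variable $y$. Its mass is at most $\mathbb P(|Y|\ge J)\le Cn^{-3}$.

*The pieces.* We first construct nonnegative densities $F$ in the variable $y$ such that
$$|\partial^\beta F|\le CA\quad(|\beta|\le d+1),\qquad |\partial^\beta F|\le C(C\Lambda)^{|\beta|}\quad(|\beta|\le\ell), \tag{A.3}$$
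with $A$ and $\Lambda$ satisfying (4.3). Put $\Lambda_1=\ell^{\max(1,1/\vartheta)}$. By Leibniz's rule, $F=\chi_jg$ satisfies (A.3) with $A=e^{-c_0|j|}$ and $\Lambda=\Lambda_1$. This suffices whenever $\Lambda_*=\Lambda_1$.

It remains to treat $\vartheta<1$ under (H3), where $\Lambda_*=\ell$. Choose $J_0=C\log\ell$ so that $e^{c_1J_0}\ge(\Lambda_1/\ell)^{3k/2}$. For $|j|>J_0$, the same piece $\chi_jg$ satisfies (4.3).

For $|j|\le J_0$, let $g_\ell$ be the inverse Fourier transform of $G\,\mathbf 1_{\{|\eta|\le\ell\}}$, which is real. By (H1), all derivatives of $g-g_\ell$ of order at most $d+1$ are bounded by $\Delta=Ce^{-c\ell^\vartheta}$. Write
$$g=g'+g'',\qquad g'=g_\ell-\Delta,\qquad g''=g-g_\ell+\Delta\in[0,2\Delta].$$
On the boxes in question, (H3) gives $g\ge c\exp(-C(\log\ell)^p)\ge2\Delta$ for large $n$. Hence $g'\ge0$ there. Note also that $\Delta$ is eventually smaller than any fixed negative power of $\ell$.

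Since $|\partial^\beta g'|\le C\ell^{|\beta|}$, the piece $\chi_jg'$ satisfies (A.3) with $A=e^{-c_0|j|}$ and $\Lambda=\ell$. The function $g''$ obeys the bound (A.1), so $\chi_jg''$ satisfies (A.3) with $A=\Delta$ and $\Lambda=\Lambda_1$. Both pieces satisfy (4.3).

*Change of variables.* In the coordinates $\rho$, the density of a piece is $F(j+\log\rho)/\prod_i\rho_i$. In each variable separately,
$$\frac{d^m}{d\rho^m}\frac{F(\log\rho)}\rho=\rho^{-m-1}\big[(\partial-1)\cdots(\partial-m)F\big](\log\rho).$$
Since $\rho\in[e^{-1},e]^d$ and $m\le\ell\le\Lambda$, the bounds (A.3) persist with larger constants. They also persist under the linear map $\rho\mapsto(z,t)$, whose Jacobian is one. Multiplying $A$ and $\Lambda$ by fixed constants gives (4.2) and (4.3). ∎

## Appendix B. Proof of Lemma 5.1

In this appendix, $\mathrm e(x)=e^{2\pi ix}$ and $\widehat F(\xi)=\int F(x)\,\mathrm e(-\xi\cdot x)\,dx$. Let $F$ be one of the three integrands in the lemma, and put $h_z(t)=f(z,t)F(z,t)$. Poisson summation in $t$ shows that the quadrature sum equals
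$$\sum_{v\in\mathbb Z}\ \frac1Q\sum_p\widehat{h_{z_p}}(n_fv)\,\mathrm e(v\phi_p). \tag{B.1}$$
At most $CQ$ values of $p$ contribute. For $p\in\mathbb Z^k$, write $Kp=(K_1p_1,\dots,K_kp_k)$.

*The term $v=0$.* Let $I(z)=\int h_z(t)\,dt$. For the kinked integrand,
$$I(z)=\int_0^\infty s\,f(z,\,s+\tau-b\cdot z)\,ds,$$
and only bounded $s$ contribute. Differentiation in $z_i$ applies $\partial_{z_i}-b_i\partial_t$ to $f$. By (4.2), $|\partial_{z_i}^\ell I|\le C(2\Lambda)^\ell$. The same substitution gives this bound for the two affine integrands.

Since $K_i>\Lambda$, we obtain $|\widehat I(Kp)|\le C(\pi|p|_\infty)^{-\ell}$ for $p\ne0$. As $\ell\ge d+1$, Poisson summation in $z$ yields
$$\Big|\frac1Q\sum_pI(z_p)-\int I\Big|\le\sum_{p\ne0}|\widehat I(Kp)|\le Ce^{-\ell}.$$

*The terms $v\ne0$ for affine integrands.* Here $|\partial_t^\ell h_z|\le C\Lambda^\ell$, because $\ell\le\Lambda$. Since $n_f\ge\Lambda$, we have $|\widehat{h_z}(n_fv)|\le C(2\pi|v|)^{-\ell}$. Summing over $v\ne0$ proves (5.1).

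*The terms $v\ne0$ for the kinked integrand.* Put $t_*=\tau-b\cdot z$. In the sense of distributions,
$$h_z''=f(z,t_*)\,\delta_{t_*}+\big(2f_t+(t-t_*)f_{tt}\big)\mathbf 1_{\{t>t_*\}}.$$
The second term has total variation at most $CA$, by (4.2) and $d+1\ge3$. Therefore
$$\widehat{h_z}(\xi)=-\frac{f(z,t_*)\,\mathrm e(-\xi t_*)}{(2\pi\xi)^2}+O\big(A|\xi|^{-3}\big).$$
The remainders contribute at most $CAn_f^{-3}\le CAn_f^{-2}Q^{-1/2}$ to (B.1). The leading terms contribute at most $Cn_f^{-2}\sum_{v\ne0}v^{-2}|S_v|$, where
$$S_v=\frac1Q\sum_pf_0(z_p)\,\mathrm e(v\phi_p+\zeta\cdot z_p),\qquad f_0(z)=f(z,\tau-b\cdot z),\qquad \zeta=n_fv\,b .$$

Expand the periodic factor as $\mathrm e(v\phi_p)=\sum_x\Gamma_v(x)\,\mathrm e(x\cdot z_p)$, where $x_i$ runs over the residues modulo $K_i$. The coefficients are products of Gauss sums:
$$\Gamma_v(x)=\prod_{i=1}^k\frac1{K_i}\sum_{s\bmod K_i}\mathrm e\Big(\frac{vs^2-x_is}{K_i}\Big).$$
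The $i$th factor has modulus $K_i^{-1/2}$ if the odd prime $K_i$ does not divide $v$, and modulus at most one otherwise. Because the primes are distinct,
$$|\Gamma_v(x)|\le Q^{-1/2}\prod_{K_i\mid v}K_i^{1/2}\le(|v|/Q)^{1/2}.$$

Poisson summation gives $S_v=\sum_x\Gamma_v(x)\sum_p\widehat{f_0}(Kp-x-\zeta)$. The vectors $Kp-x$ run through $\mathbb Z^k$ exactly once. By (4.2), $|\widehat{f_0}(\xi)|\le CA(1+|\xi|)^{-k-1}$. Hence, uniformly in $\zeta$,
$$|S_v|\le CA\,(|v|/Q)^{1/2}.$$
Since $\sum_{v\ne0}|v|^{-3/2}<\infty$, this proves (5.2). ∎

## Appendix C. Proof of Theorem 5.3

Write $\epsilon=\mathfrak e(\nu)$. Let $\varpi$ be either $\mu$ or $\nu$, and put $\varrho=\max_i\varpi(r_i)$. Since $\epsilon\le1$, we have $\varrho\le C$.

Backward induction shows that $v=v_m^\varpi(\cdot,w)$ is concave and nondecreasing on $[0,\infty)$, has Lipschitz constant at most $(1+\gamma/\alpha)\varrho^{M-m}$, and satisfies
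$$|v(W)-\varrho^{M-m}W|\le C(1+w).$$
For concavity, note that (3.1) maximizes a concave function of $a$ over $\{a\ge0:|a|_1=W+q_m\}$. It follows that
$$v(W)=v(0)+\varrho^{M-m}W+\int_{(0,\infty)}\min(W,x)\,\varsigma(dx),$$
where $\varsigma=-v''\ge0$ has mass at most $C$. Letting $W\to\infty$ gives $\int x\,\varsigma(dx)\le C(1+w)$.

Now $\min(W,x)=W-(W-x)_+$, and both $\mu$ and $\nu$ have mass one. Therefore
$$\big|(\nu-\mu)\big(v_m^\varpi(a\cdot r,w)\big)\big|\le C\epsilon\,(1+|a|_1+w)\qquad(a\ge0). \tag{C.1}$$

*(i)* With $a=(W+q_m)u$,
$$|v_m^\nu-v_m^\mu|(W,w)\le\max_{u\in\mathcal U}\Big\{\big|(\nu-\mu)\big(v^\mu_{m+1}(a\cdot r,w)\big)\big|+\nu\big(|v^\nu_{m+1}-v^\mu_{m+1}|(a\cdot r,w)\big)\Big\}.$$
Apply (C.1), use $\nu(a\cdot r)\le C|a|_1$, and induct backward from $m=M$.

*(ii)* We have $\Phi(W,w)\le(1+\gamma/\alpha)W-\gamma(1/\alpha-1)w$ and $\Phi(W,0)\ge0$. Hence the continuous function $w\mapsto v_0^\varpi(W_0,w)$ attains its maximum, and all its maximizers lie in a fixed interval $[0,C]$. Part (i) then gives $|\mathcal V^\nu-\mathcal V^\mu|\le C\epsilon$.

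Let $\hat w$ be an optimal threshold for $\nu$, and choose Borel maximizers in the $\nu$-recursion. Let $\Pi_m(W)$ be the expectation of $\Phi(W_T,\hat w)$ under $\mu$ when this policy is followed from time $m$. Denote its holdings at $(m,W)$ by $\hat a$. Suppressing $\hat w$, we have
$$v_m^\nu(W)-\Pi_m(W)=(\nu-\mu)\big(v_{m+1}^\nu(\hat a\cdot r)\big)+\mu\big((v^\nu_{m+1}-\Pi_{m+1})(\hat a\cdot r)\big).$$
By (C.1) and induction, $|\mathcal V^\nu-\Pi_0(W_0)|\le C\epsilon$. The true mean–CVaR objective of the policy is a supremum over thresholds, so it is at least $\Pi_0(W_0)$. ∎

## Appendix D. Proof of Lemma 6.1

Write $\mathcal MF(\zeta)=\int F(y)e^{\zeta\cdot y}\,dy$. Dirichlet's integral and the Gaussian integral give
$$\mathcal MP(\zeta)=\frac{\prod_i\Gamma(\zeta_i)}{\Gamma(2+\sum_i\zeta_i)}\quad(\operatorname{Re}\zeta_i>0),\qquad \mathcal MT_\eta(\zeta)=(2\pi)^{d/2}\exp\Big(\tfrac12\sum_i(\zeta_i-i\eta_i)^2\Big).$$
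The function
$$\Psi(\zeta)=\mathcal MT_\eta(\zeta)\,\frac{\Gamma(2+\sum_i\zeta_i)}{\prod_i\Gamma(\zeta_i)}$$
is holomorphic in the tube $\operatorname{Re}\sum_i\zeta_i>-2$. It has Gaussian decay in $\operatorname{Im}\zeta$, locally uniformly in $\operatorname{Re}\zeta$. By Cauchy's theorem,
$$\psi(x)=(2\pi)^{-d}\int\Psi(s+i\xi)\,e^{(s+i\xi)\cdot x}\,d\xi \tag{D.1}$$
does not depend on the choice of $s\in\mathbb R^d$ with $\sum_is_i>-2$. Taking $s=(1,\dots,1)$ and applying Fubini's theorem and Fourier inversion, we get
$$\int P(x+y)\,\psi(x)\,dx=(2\pi)^{-d}\int\mathcal MT_\eta(s+i\xi)\,e^{-(s+i\xi)\cdot y}\,d\xi=T_\eta(y). \tag{D.2}$$

*Choice of contours.* Up to a null set, partition $\mathbb R^d$ into
$$X_0=\{x:\max_ix_i\le0\},\qquad X_j=\{x:x_j=\max_ix_i>0\}\quad(1\le j\le d).$$
Let $s^0=(1,\dots,1)$. For $j\ge1$, let $s^j$ have $j$th coordinate $-d-\frac12$ and all other coordinates $1$. Its coordinates sum to $-\frac32$, so it is admissible in (D.1). On $X_j$ with $j\ge1$,
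$$e^{s^j\cdot x}\Big(1+\sum_ie^{x_i}\Big)\le(d+1)\exp\Big(-\frac{x_j}2-\sum_{i\ne j}(x_j-x_i)\Big).$$
Thus the left side belongs to $L^1(X_j)\cap L^2(X_j)$. The same is clear for $j=0$. Since (D.1) gives $|\psi(x)|\le C_\eta e^{s^j\cdot x}$ for every $j$, the function $\psi$ is integrable.

*The estimate.* Put $E(x)=\int P(x+y)\,d\sigma(y)$ and
$$h_j(\xi)=\int_{X_j}E(x)\,e^{(s^j+i\xi)\cdot x}\,dx.$$
By (6.1) and Plancherel's theorem, $H=\sum_{j=0}^d|h_j|^2$ satisfies $\int H\le C\epsilon^2$. Integrate (D.2) against $\sigma$, and use the contour $s^j$ on $X_j$:
$$\sigma(T_\eta)=\int E\psi\,dx=(2\pi)^{-d}\sum_{j=0}^d\int\Psi(s^j+i\xi)\,h_j(\xi)\,d\xi. \tag{D.3}$$

For fixed real $b$ that is not a pole of $\Gamma$, Stirling's formula [19, Sec. 5.11] gives
$$|\Gamma(b+iv)|\asymp(1+|v|)^{b-1/2}e^{-\pi|v|/2}\qquad(v\in\mathbb R).$$
On each of our contours, the Gamma quotient in $\Psi$ is therefore at most $Ce^{C|\xi|}$. If $\xi\in\mathcal C$, then $\sum_i|\xi_i|=|\sum_i\xi_i|$, so the exponential factors cancel. Each $|\xi_i|$ is also comparable to $|\xi|$. The quotient is then at most a constant times $1+|\xi|$ raised to the power
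$$\Big(\frac32+\sum_is_i^j\Big)-\sum_i\Big(s_i^j-\frac12\Big)=\frac{d+3}2 .$$
Finally, $|\mathcal MT_\eta(s^j+i\xi)|\le Ce^{-|\xi-\eta|^2/2}$. Hence $|\Psi(s^j+i\xi)|\le Ce^{-|\xi-\eta|^2/2}\,\mathfrak m(\xi)$, and the Cauchy–Schwarz inequality in (D.3) completes the proof. ∎

## References

1. C. Bayer, M. Siebenmorgen and R. Tempone, *Smoothing the payoff for efficient computation of basket option prices*, Quantitative Finance, 18 (2018), pp. 491–505.
2. J. Beck and W. W. L. Chen, *Irregularities of Distribution*, Cambridge University Press, 1987.
3. J. Bourgain, J. Lindenstrauss and V. Milman, *Approximation of zonoids by zonotopes*, Acta Mathematica, 162 (1989), pp. 73–141.
4. J. Bourgain and J. Lindenstrauss, *Distribution of points on spheres and approximation by zonotopes*, Israel Journal of Mathematics, 64 (1988), pp. 25–31. (Earlier zonoid upper bounds, sharpened in [16, 21].)
5. D.-M. Dang and H. Zhou, *Monotone 2D integration scheme for mean–CVaR optimization via Fourier-trained transition kernels*, arXiv:2603.26291, 2026.
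6. M. E. Davison, *The ill-conditioned nature of the limited angle tomography problem*, SIAM Journal on Applied Mathematics, 43 (1983), pp. 428–448.
7. R. Du and D.-M. Dang, *Fourier neural network approximation of transition densities in finance*, SIAM Journal on Scientific Computing, 47 (2025), pp. C529–C557.
8. P. A. Forsyth, *Multiperiod mean Conditional Value at Risk asset allocation: Is it advantageous to be time consistent?*, SIAM Journal on Financial Mathematics, 11 (2020), pp. 358–384.
9. A. Griewank, F. Y. Kuo, H. Leövey and I. H. Sloan, *High dimensional integration of kinks and jumps—smoothing by preintegration*, Journal of Computational and Applied Mathematics, 344 (2018), pp. 259–274.
10. R. Henrion and W. Römisch, *Problem-based optimal scenario generation and reduction in stochastic programming*, Mathematical Programming, 191 (2022), pp. 183–205.
11. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
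12. T. R. Hurd and Z. Zhou, *A Fourier transform method for spread option pricing*, SIAM Journal on Financial Mathematics, 1 (2010), pp. 142–157.
13. D. Krieg and J. Vybíral, *New lower bounds for the integration of periodic functions*, arXiv:2302.02639, 2023.
14. H. Leövey and W. Römisch, *Quasi-Monte Carlo methods for linear two-stage stochastic programming problems*, Mathematical Programming, 151 (2015), pp. 315–345.
15. Y. Ma, Y. Wu and P. Yang, *On the best approximation by finite Gaussian mixtures*, arXiv:2404.08913, 2024.
16. J. Matoušek, *Improved upper bounds for approximation by zonotopes*, Acta Mathematica, 177 (1996), pp. 55–73.
17. C. Miller and I. Yang, *Optimal control of conditional value-at-risk in continuous time*, SIAM Journal on Control and Optimization, 55 (2017), pp. 856–884.
18. H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, American Mathematical Society, 1994.
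19. F. W. J. Olver et al., eds., *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
20. R. T. Rockafellar and S. Uryasev, *Optimization of conditional value-at-risk*, Journal of Risk, 2 (2000), pp. 21–41.
21. J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, arXiv:2307.15285, 2023.
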